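# Memorizing random quantum data in imaginary time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep quantum neural networks usually assume that the tangent kernel stays frozen, or at least well conditioned. We ask what gradient descent does to each training state when nothing of this kind is assumed, and how many gates one sample costs. We answer both questions for the circuits of random Pauli rotations that Zhang et al. used to escape the curse of random quantum data. The smoothness assumption behind their convergence theorems cannot hold with a depth-independent constant. On random product states, however, training can be solved without it. Each of the $n$ states follows its own imaginary-time evolution under the measured observable, up to a small error, and the loss converges linearly to zero. With one readout qubit, $n$ times a polylogarithmic number of gates suffices to fit labels of constant size. This is optimal up to logarithms, and the kernel changes at leading order along the way. Predictions on fresh states barely move.

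## I. Introduction

A quantum neural network (QNN) is a parameterized circuit whose angles are fitted to labelled input states. The fit is a nonconvex problem, and much of its theory rests on the quantum neural tangent kernel (QNTK). Zhang et al. [1] showed that this kernel is exponentially small on states drawn from a 2-design. As a remedy, they took data with large local Pauli coefficients and circuits of random Pauli rotations started at the identity. They bounded the initial spectrum and deduced linear convergence under a smoothness assumption on the Jacobian. For $n$ qubit-embedded samples, the gate count they quote is $\tilde O(n^5)$.

Controlling the kernel during training is harder than controlling it at initialization. Freezing has been proved for wide circuits with restricted light cones [2–4]. It can also be forced by making the labels very small compared with the observable [5], at a cost in measurement shots. You et al. [6] showed that the kernel of a deep circuit with Haar-random layers does not freeze. Their convergence theorem for several samples assumes a spectral lower bound along the trajectory. The closest result to ours is due to Wang and Liu [7], who treat single-qubit quantum signal processing with $D$ phases. They prove that samples decouple into scalar flows when $D\gg n^3\log^2 n$, on bounded time intervals and in mean square over the samples. Numerical work, meanwhile, places the interpolation threshold near $D=n$ [8]. This leaves a question about the networks of Ref. [1]: what happens to an individual training state, and how few gates are enough?

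In this paper we show that, on random product data, gradient descent transports each training state along its imaginary-time orbit under the observable. The description holds for every sample and every iteration, and it yields linear convergence with a nearly linear number of gates. We know of no earlier unconditional guarantee at this gate count for a QNN with an evolving kernel. Imaginary time is familiar from the natural gradient and from overparameterized eigensolvers [9, 10], where one state is optimized. Here plain gradient descent realizes $n$ different evolutions with a single circuit.

## II. Theoretical results

### A. Background and notation

The training set consists of $N$-qubit states $\rho_a=|\psi_a\rangle\langle\psi_a|$ and labels $y_a$, for $1\le a\le n$. As in Ref. [1], the circuit, observable and predictions are

$$V(\theta)=\prod_{d=D}^{1}e^{-i\theta_dH_d/2},\qquad O=\sum_k o_kZ_k,\qquad z_a(\theta)=\mathrm{Tr}[OV\rho_aV^\dagger].$$

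The loss is $\mathcal L=\frac1{2n}\sum_a(z_a-y_a)^2$. Gradient descent is $\theta(t+1)=\theta(t)-\eta\nabla\mathcal L$ with $\theta(0)=0$. The Jacobian has entries $J_{da}=\partial z_a/\partial\theta_d$, and the QNTK is $K=J^TJ/D$. Unmarked norms are Euclidean or operator norms.

The generators $H_d$ are independent Pauli strings. The support $\mathcal S_d$ is uniform in a family $\mathcal Q$ of $S$-element sets of qubits. The letters are independent and uniform in an alphabet of size $\nu$, either $\{X,Y\}$ or $\{X,Y,Z\}$. Write $p_k=\Pr[k\in\mathcal S_d]$ and $p_{jk}=\Pr[j,k\in\mathcal S_d]$, and set

$$p=\max_kp_k,\qquad \kappa=\max_{j\ne k}\frac{p_{jk}}p,\qquad M=p\min(D,|\mathcal Q|),\qquad \gamma=pD\nu^{-S}.$$

We normalize $\sum_ko_k^2=1$ and measure only qubits with $p_k=p$. There are two main examples.

- *All-to-all:* $\mathcal Q$ contains all $S$-sets, $p=S/N$, and $o$ is any unit vector.
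- *Star:* $\mathcal Q$ contains all $S$-sets through qubit 1, $p=1$, and $O=Z_1$. This is the readout geometry of Farhi and Neven [11].

In both cases $\kappa=\frac{S-1}{N-1}$ and $p|\mathcal Q|=\binom{N-1}{S-1}$.

The imaginary-time orbit of a sample and its energy are

$$\rho_a(u)=\frac{e^{uO/2}\rho_ae^{uO/2}}{\mathrm{Tr}[e^{uO}\rho_a]},\qquad f_a(u)=\mathrm{Tr}[O\rho_a(u)].$$

The derivative $f_a'(u)$ is the variance of $O$ in $\rho_a(u)$.

**Condition 1.** The pairs $(\rho_a,y_a)$ are independent of each other and of the gates, and satisfy the following.

1. Each $\psi_a$ is a product state whose Bloch vectors $b_1,\dots,b_N$ lie in the span of the axes in the alphabet. Their joint law is invariant under each flip $b_k\mapsto-b_k$.
2. For a constant $R\ge1$, we have $f_a'(0)\ge1/R$ and $y_a=f_a(u_a^*)$ for some $|u_a^*|\le R$.

Subject to these bounds, a label may depend on its own state in any way. The qubit embedding of Ref. [1] has independent uniform Bloch vectors on the equator. There $f_a(u)=\sum_ko_k\tanh(uo_k)$, so $f_a'(0)=1$ and, by concavity, $f_a(R)\ge\tanh R$. All labels with $|y_a|\le\tanh R$ are therefore allowed.

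### B. Depth does not linearize the network

Assumption 1 of Ref. [1] requires

$$\|J(\theta)-J(0)\|\le\sqrt{C_0D}\,\|\theta\|\qquad\text{whenever }\|\theta\|\le R_0/\sqrt D.\tag{1}$$

**Proposition 1.** *Fix $\mathcal Q$, $O$, $R_0>0$ and arbitrary input states with $\mathbb EK(0)\neq0$. Almost surely, the least constant in Eq. (1) satisfies $\liminf_{D\to\infty}C_0/D>0$.*

The proof is in Appendix E. The gate threshold in the convergence proof of Ref. [1] is proportional to $C_0$, so it grows at least as fast as the circuit. This agrees with the findings of Ref. [6] for a different ansatz.

### C. Training dynamics with random product data

Let $u_a(s)$ solve the scalar equation

$$\dot u_a=y_a-f_a(u_a),\qquad u_a(0)=0.\tag{2}$$

**Theorem 1 (Training is imaginary-time evolution).** *Fix $S\ge2$ and $R\ge1$, and let $\mu=e^{-2R}/R$. There are constants $c,C>0$, depending only on $S$ and $R$, with the following property. For $h,\delta\in(0,1)$ put $\ell=\ln\frac{eND}{h\delta}$. Let $h\le\varepsilon\le c\ell^{-2}$ and $L=\lceil\ell^{2S+6}/\varepsilon^2\rceil$. Assume Condition 1 and*

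$$M\ge nL^3,\qquad \kappa\le1/L.\tag{3}$$

*Run gradient descent with $\eta=hn/\gamma$. With probability at least $1-\delta$, for all iterations $t\ge0$ and all samples $a$,*

$$\mathcal L(\theta(t))\le(1-\mu h/2)^{2t}\,\mathcal L(0),\tag{4}$$

$$\big\|V(\theta(t))\rho_aV(\theta(t))^\dagger-\rho_a(u_a(ht))\big\|_1+\big|z_a(\theta(t))-f_a(u_a(ht))\big|\le C\ell\varepsilon,\tag{5}$$

$$\Big\|\frac{\nu^S}{p}K(\theta(t))-\mathrm{diag}\big(f_a'(u_a(ht))\big)_{a=1}^n\Big\|\le C\ell\varepsilon.\tag{6}$$

Equation (6) identifies when the kernel freezes. For the qubit embedding, $f_a'(u)=1-\sum_ko_k^2\tanh^2(uo_k)$. Up to the error term, the relative change of the kernel during training is of order

$$\max_a(u_a^*)^2\sum_ko_k^4.$$

Spreading the observable over many qubits therefore freezes the kernel, while adding gates does not. The signed-sum gap $\Delta_S$ of the coefficients $o_k$, on which the bounds of Ref. [1] depend, plays no role and may vanish. For $O=Z_1$, Eq. (2) becomes $\dot z=-(1-z^2)(z-y)$, the scalar law found in other models in Refs. [6, 7].

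The proof has three parts. Appendix B shows that, in a norm adapted to one input, the circuit acts like independent single-qubit rotations. Appendix C shows that different samples see nearly orthogonal directions of parameter space. Appendix D shows that gradient descent stays in the region where this reduction is valid. The last step follows the leave-one-out method of Ma et al. [12].

### D. The number of gates per sample

Take $h=\varepsilon$ to be a small constant times $\ell_0^{-2}$, where $\ell_0=\ln(eND/\delta)$. Then $\ell=O(\ell_0)$ and $L=O(\ell_0^{2S+10})$, which gives the following.

**Corollary 1.** *Assume Condition 1, $N\ge C\ell_0^{2S+10}$ and $\binom{N-1}{S-1}\ge Cn\ell_0^{6S+30}$. With probability at least $1-\delta$, gradient descent halves the loss every $O(\ell_0^2)$ steps, provided that*

$$D\ge Cn\,\ell_0^{6S+30}\quad\text{(star)},\qquad D\ge CnN\ell_0^{6S+30}\quad\text{(all-to-all)}.$$

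Thus gates of fixed locality $S$ handle nearly $N^{S-1}$ samples. A covering argument of the kind used in Ref. [13] shows that the star count is optimal up to logarithms.

**Proposition 2.** *Let $O=Z_1$, and fix any $n$ states and $D$ Pauli generators. Suppose that, for at least half of all $y\in\{\pm\frac12\}^n$, some $\theta$ has $\max_a|z_a(\theta)-y_a|\le\frac14$. Then $D\log_2(27D)\ge n-1$.*

The requirement $M\gtrsim n$ is also necessary for Eq. (6) when $O=Z_1$. Only gates on qubit 1 give nonzero rows of $J(0)$, and equal Pauli strings give equal rows.

### E. Generalization beyond the frozen kernel

**Theorem 2.** *In the setting of Theorem 1, let $\rho$ be an independent test state obeying part 1 of Condition 1. For each fixed $t\le\infty$, with probability at least $1-2\delta$,*

$$\big|\mathrm{Tr}[OV(\theta(t))\rho V(\theta(t))^\dagger]-\mathrm{Tr}[O\rho]\big|\le C\varepsilon.$$

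In the regime (3), product data removes the trainability part of the curse and leaves the generalization part. This remains true when the kernel changes at leading order.

## III. Discussion

We have solved the training dynamics of random Pauli circuits on random product states, with no assumption on the trajectory. One readout qubit and $\tilde O(n)$ gates suffice to memorize $n$ labels of constant size.

The results are asymptotic. Our logarithmic powers are large, and we assume exact gradients. The condition on $\kappa$ excludes one-dimensional connectivity, and we do not treat entangled inputs. For an observable spread over all qubits, we do not know whether the factor $N$ in the all-to-all count is needed. Finally, Theorem 2 shows that these networks can learn a rule from such data only outside the regime (3). Describing the dynamics when $n$ is comparable to $M$ is a natural next problem.

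# Supplemental Material

Appendices A–D use the hypotheses of Theorem 1. Constants $C$ depend only on $S$ and $R$ and may change between lines. The constant $c$ is chosen last. Since $e^{-\ell}\le h\le\varepsilon\le c$, a small $c$ makes $\ell$ large.

*With high probability* (w.h.p.) means with failure probability at most $e^{-A\ell}$, where $A$ can be any prescribed constant at the price of adjusting $C$ and $c$. We intersect only $e^{O(\ell)}$ such events, so the total failure probability is at most $\delta$.

## Appendix A: Technical lemmas

### 1. Lemmas about concentration

**Lemma S1.** *Let $X_i$ be an adapted sequence of positive semidefinite matrices of size $e^{O(\ell)}$, with $\|X_i\|\le\alpha$ and $\|\sum_i\mathbb E_{i-1}X_i\|\le\beta$. Then w.h.p.*

$$\Big\|\sum_i(X_i-\mathbb E_{i-1}X_i)\Big\|\le C\big(\sqrt{\alpha\beta\ell}+\alpha\ell\big),\qquad\Big\|\sum_iX_i\Big\|\le C(\beta+\alpha\ell).$$

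*Proof.* The matrix Freedman inequality [14] applies to a self-adjoint $k\times k$ martingale started at zero, with increments of norm at most $\alpha$ and predictable quadratic variation of norm at most $\sigma^2$. It bounds the probability that the norm exceeds $\tau$ by $2k\exp(-\tau^2/(2\sigma^2+2\alpha\tau/3))$. Here $\sigma^2\le\alpha\beta$, since $X_i^2\preceq\alpha X_i$. ∎

**Lemma S2.** *If $Y$ is a sum of squares of real polynomials of degree at most $S$ in independent uniform signs, then $Y\le C\ell^S\,\mathbb EY$ w.h.p.*

*Proof.* Hypercontractivity [15] gives $\|g\|_{L^{2r}}^2\le(2r-1)^S\mathbb Eg^2$ for each such polynomial and each $r\ge1$. By the triangle inequality, $\|Y\|_{L^r}\le(2r)^S\mathbb EY$. Apply Markov's inequality with $r=A\ell$. ∎

**Lemma S3.** *Let $g_1,\dots,g_n\in\mathbb R^D$ be independent with $\|g_a\|\le C$. Suppose that, for each fixed $v$, the bound $(g_a\cdot v)^2\le\varepsilon^2\|v\|^2/n$ holds both in expectation and w.h.p. Then w.h.p. the off-diagonal part of their Gram matrix has norm at most $C\varepsilon\sqrt\ell$.*

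*Proof.* Let $G_a$ be the $D\times n$ matrix $(g_1,\dots,g_{a-1},0,\dots,0)$. The strictly upper triangular part $W$ of the Gram matrix satisfies $WW^T=\sum_aX_a$, where $X_a=G_a^Tg_ag_a^TG_a$.

W.h.p. $\|G_a\|^2\le C\ell$ by Lemma S1, and $\|X_a\|=\sum_{a'<a}(g_{a'}\cdot g_a)^2\le C\varepsilon^2$ by hypothesis. Replace $X_a$ by zero whenever either bound fails. The new sequence is adapted and satisfies Lemma S1 with $\alpha=C\varepsilon^2$ and $\beta=C\ell\varepsilon^2$. Hence $\|W\|^2\le C\ell\varepsilon^2$ w.h.p. ∎

### 2. Lemmas about circuits

Cut $\{1,\dots,D\}$ into $L$ consecutive *blocks* $B$ whose sizes differ by at most one. Bisect each block repeatedly, down to singletons. The resulting family $\mathcal T$ of intervals, blocks included, has at most $2\ell$ levels. The next lemma is a dyadic argument of Rademacher–Menshov type. It uses cancellation among the generators, whose norms may have a large sum.

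**Lemma S4.** *Given matrices $A_d$ and any induced operator norm, put*

$$A_I=\sum_{d\in I}A_d,\qquad V_I=\prod_{d\in I}e^{A_d},\qquad Q_I=\sum_{I'\in\mathcal T,\ I'\subseteq I}\|A_{I'}\|^2,$$

*with later factors on the left. If $Q_B\le1/(16\ell)$, then $\|V_I-1-A_I\|\le4Q_I$ for all $I\in\mathcal T$ inside $B$. Moreover, the product over any initial segment of $B$ has norm at most 3.*

*Proof.* Let $E_I=V_I-1-A_I$. For a singleton, $\|E_{\{d\}}\|\le\|A_d\|^2$. If $I$ has halves $I_1,I_2$, then

$$E_I=E_{I_1}+E_{I_2}+(V_{I_2}-1)(V_{I_1}-1).$$

Iterate this identity and use the induction hypothesis on proper subintervals:

$$\|E_I\|\le Q_I+\tfrac12\sum_{I'\subsetneq I}\big(\|A_{I'}\|+4Q_{I'}\big)^2\le2Q_I+16\sum_{I'\subsetneq I}Q_{I'}^2.$$

On each level the $Q_{I'}$ sum to at most $Q_I$. The last term is therefore at most $32\ell Q_I^2\le2Q_I$.

An initial segment is a disjoint union of at most $2\ell$ intervals of $\mathcal T$. Its product has norm at most $\exp(\sqrt{2\ell Q_B}+4Q_B)\le3$. ∎

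We next count excitations above a product state, as in mean-field theory [16]. Fix $\psi=\bigotimes_k\phi_k$ with Bloch vectors $b_k$, and let

$$s_k=|\phi_k\rangle\langle\phi_k^\perp|,\qquad\mathcal N=\sum_ks_k^\dagger s_k,\qquad m=\lceil10\ell\rceil.$$

Let $\Pi$ project onto $\mathcal N\le m$. Besides the ordinary norm we use the *weighted norm* $\|\chi\|_*=\|2^{\mathcal N}\chi\|$.

A *word* $w$ assigns Pauli letters $\alpha_k$ to a nonempty set of at most $S$ qubits. Its centered operator is $P_w=\prod_{k\in w}(\sigma_k^{\alpha_k}-b_k^{\alpha_k})$.

**Lemma S5.** *For complex coefficients $c_w$, the operator $\Pi\sum_wc_wP_w\Pi$ has norm at most $Cm^S(\sum_w|c_w|^2)^{1/2}$ in both norms. If only one-letter words occur, $m^S$ can be replaced by $\sqrt m$.*

*Proof.* A centered Pauli matrix has zero expectation in $\phi_k$. It is therefore a combination of $s_k$, $s_k^\dagger$ and $s_k^\dagger s_k$ with coefficients of modulus at most 2. Thus

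$$\sum_wc_wP_w=\sum_{|T|,|T'|\le S}g_{T,T'}\,s_T^\dagger s_{T'},\qquad s_T=\prod_{k\in T}s_k,\qquad\|g\|_2^2\le C\sum_w|c_w|^2.$$

A unit vector $\chi$ in the range of $\Pi$ has $\sum_{|T|\le S}\|s_T\chi\|^2\le(m+1)^S$. Cauchy–Schwarz bounds the matrix element between any two such vectors by $(m+1)^S\|g\|_2$.

For one-letter words, the bound $\sum_k\|s_k\chi\|^2\le m$ handles the terms $s_k$ and $s_k^\dagger$. The remaining part is diagonal, and each entry is a sum of at most $m$ coefficients.

Conjugation by $2^{\mathcal N}$ multiplies $g_{T,T'}$ by $2^{|T|-|T'|}$, which gives the weighted bounds. ∎

## Appendix B: Reduction to single-qubit rotations

This appendix is deterministic. Fix the gates and a product state $\psi$, and rescale the parameters as $x=\sqrt\gamma\,\theta$. Let $\alpha_{dj}$ be the letter of $H_d$ on qubit $j$. Expanding each letter around its mean gives

$$\sum_{d\in I}\theta_d\big(H_d-\langle H_d\rangle_\psi\big)=\sum_wc_{I,w}(x)P_w,\qquad c_{I,w}(x)=\frac1{\sqrt\gamma}\sum_{d\in I:\ w\subseteq H_d}x_d\prod_{j\in\mathcal S_d\setminus w}b_j^{\alpha_{dj}}.\tag{B1}$$

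Define the one-qubit fields $(\Lambda x)_{B,k,\alpha}=\sqrt L\,c_{B,(k,\alpha)}(x)$, with $\alpha$ in the alphabet. With $\omega=\varepsilon\ell^{-S-2}$, set

$$q(x)=\sum_{I\in\mathcal T}\sum_w|c_{I,w}(x)|^2+L\sum_B\sum_{|w|\ge2}|c_{B,w}(x)|^2,\qquad\|x\|_\psi^2=\|\Lambda x\|^2+\frac{q(x)}{\omega^2}.$$

Singleton intervals show that $\|\theta\|^2\le q(x)$. Note also that $L\ge\ell^2/\omega^2$.

The comparison circuit and its prediction are

$$U(\xi)=\prod_B\exp\Big(-\frac i{2\sqrt L}\sum_{k,\alpha}\xi_{B,k,\alpha}P_{(k,\alpha)}\Big),\qquad F(\xi)=\langle\psi|U(\xi)^\dagger OU(\xi)|\psi\rangle.$$

Write $z(x)$ for the prediction of the true circuit on $\psi$.

**Lemma S6.** *Fix a constant $R_1$, on which $C$ and $c$ may depend. For real $x,v$ with $\|x\|_\psi\le R_1$ and for $j=0,1,2$,*

$$\big|\nabla^j(z-F\circ\Lambda)(x)[v,\dots,v]\big|\le C\varepsilon\|v\|_\psi^j.$$

*Moreover, $V(\theta)\psi$ is within $C\varepsilon$ of $U(\Lambda x)\psi$ up to a phase.*

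*Proof.* Take $\|v\|_\psi=1$ and consider $x'=x+\zeta v$ for complex $|\zeta|\le m^{-1/2}$. Put $\theta'=x'/\sqrt\gamma$ and $\xi=\Lambda x'$. Then

$$q(x')\le C\omega^2,\qquad\|\xi\|\le C,\qquad\|\mathrm{Im}\,\xi\|\le m^{-1/2}.$$

Center the generators of $V$, which changes only a phase for real parameters. Replacing every generator $G$ by $\Pi G\Pi$ defines truncated circuits $V^\Pi$ and $U^\Pi$ on the range of $\Pi$.

Let $\tilde O=O-\langle O\rangle_\psi$. Each of the four circuits gives an output vector $\chi(\zeta)$. Its prediction extends holomorphically as $\langle O\rangle_\psi+\langle\chi(\bar\zeta)|\tilde O|\chi(\zeta)\rangle$. Call the four functions $z,F,z^\Pi,F^\Pi$.

*Step 1: comparing the truncated circuits.* Let $A_d=-\frac i2\theta_d'\Pi(H_d-\langle H_d\rangle_\psi)\Pi$, and let $A_B^{(1)}$ be the one-letter part of $A_B$. By Lemma S5, in both norms,

$$\sum_BQ_B+\sum_B\|A_B^{(1)}\|^2\le Cm^{2S}\omega^2\le\frac1{16\ell}.$$

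Cauchy–Schwarz over the $L$ blocks gives $\sum_B\|A_B-A_B^{(1)}\|\le Cm^S\sqrt{q(x')}$. Lemma S4 then yields, in both norms,

$$\sum_B\|V_B-e^{A_B^{(1)}}\|\le\sum_B\Big(4Q_B+\|A_B-A_B^{(1)}\|+\|A_B^{(1)}\|^2\Big)\le Cm^S\omega.\tag{B2}$$

In the ordinary norm, only the Hermitian part of $A_B^{(1)}$ causes growth. The one-letter case of Lemma S5 gives

$$\|e^{A_B^{(1)}}\|\le e^{C\sqrt{m/L}\,\|\mathrm{Im}\,\xi_B\|},\qquad\|e^{A_B^{(1)}}\|_*\le e^{C\sqrt{m/L}\,\|\xi_B\|}.$$

The products of these bounds over all blocks are at most $C$ and $e^{C\sqrt m}$, respectively. Telescoping with (B2) gives $\|U^\Pi\|\le C$ and $\|V^\Pi-U^\Pi\|\le Cm^S\omega$. Together with the last claim of Lemma S4, it also shows that every intermediate state of either truncated circuit has weighted norm at most $Ce^{C\sqrt m}$.

Lemma S5 gives $\|\Pi\tilde O\Pi\|\le C\sqrt m$, so $|z^\Pi-F^\Pi|\le Cm^{S+1/2}\omega$ on the disc. By Cauchy's estimate, the derivatives of this difference of order $j\le2$ at $\zeta=0$ are at most $Cm^{S+3/2}\omega\le C\varepsilon$.

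*Step 2: removing the truncation.* Restrict to the smaller disc $|\zeta|\le1/(ND)$. There $\|\mathrm{Im}\,\theta'\|_1\le1$ and $L^{-1/2}\|\mathrm{Im}\,\xi\|_1\le C$. Every segment of either untruncated circuit therefore has norm at most $C$.

For a generator $G$ and a vector $\chi$ in the range of $\Pi$,

$$(e^G-e^{\Pi G\Pi})\chi=\int_0^1e^{(1-\tau)G}(1-\Pi)Ge^{\tau\Pi G\Pi}\chi\,d\tau.$$

Every generator has $\|G\|_*\le C\sqrt N$, and $\|(1-\Pi)\chi'\|\le2^{-m}\|\chi'\|_*$ for all $\chi'$. Telescope over at most $D$ factors, using the weighted bound from Step 1. Truncation changes either output vector by at most $CD\sqrt N\,2^{-m}e^{C\sqrt m}$.

Since $\|\tilde O\|\le2\sqrt N$, Cauchy's estimate bounds the derivatives of $z-z^\Pi$ and $F-F^\Pi$ of order $j\le2$ by

$$C(ND)^32^{-m}e^{C\sqrt m}\le e^{-\ell}\le\varepsilon.$$

The two steps prove the derivative bounds. Their vector estimates at $\zeta=0$ prove the last claim. ∎

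Call $\xi$ *transverse* if each field $\xi_{B,k}$ is orthogonal to $b_k$ and vanishes when $o_k=0$. Let $\rho(u)$ and $f(u)$ be the imaginary-time orbit and energy of $\psi$.

**Lemma S7.** *For real fields, $\|\nabla F\|\le1$ and $\|\nabla^2F\|\le1$, and the output density matrix of $U(\xi)$ is 1-Lipschitz in trace norm. There is a transverse curve $\xi(u)$ with $\xi(0)=0$ such that $U(\xi(u))$ prepares $\rho(u)$ and*

$$\xi'(u)=\nabla F(\xi(u)),\qquad e^{-2|u|}f'(0)\le f'(u)=\|\xi'(u)\|^2\le1.$$

*Proof.* The circuit $U$ rotates each Bloch vector separately. For a direction $v$, let $v_k$ collect its components on qubit $k$. The $j$th derivative of the $k$th output Bloch vector is at most $(L^{-1/2}\sum_B\|v_{B,k}\|)^j\le\|v_k\|^j$. Summing against $|o_k|$ gives the bounds on $F$. The Lipschitz bound follows because the infidelity of two pure product states is at most the sum of their one-qubit infidelities.

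Imaginary-time evolution preserves the longitude of each Bloch vector, and its latitude obeys $\lambda_k'=o_k\cos\lambda_k$. Let $e_k$ be the horizontal unit vector along $b_k\times\hat z$, chosen arbitrarily at a pole. Define

$$\xi_{B,k}(u)=L^{-1/2}\big(\lambda_k(u)-\lambda_k(0)\big)e_k.$$

This curve is transverse and prepares $\rho(u)$.

Now insert an infinitesimal rotation vector $\vartheta$ on qubit $k$ at any depth. It changes the output $\langle Z_k\rangle$ by $\vartheta\cdot(b\times b')$, where $b$ is the Bloch vector at that depth and $b'$ is $\hat z$ propagated backward to it. Both vectors are orthogonal to $e_k$ and rotate together about it. Hence $b\times b'=\cos\lambda_k(u)\,e_k$ at every depth, and

$$(\nabla F)_{B,k}=L^{-1/2}o_k\cos\lambda_k(u)\,e_k=\xi'_{B,k}(u).$$

Finally, $f'=\sum_ko_k^2\cos^2\lambda_k$, and the logarithmic derivative of each nonzero term has modulus at most 2. ∎

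## Appendix C: Near-orthogonality of random samples

Write $\Lambda_a,q_a,F_a,\xi_a$ and $\|\cdot\|_a$ for the objects attached to $\psi_a$.

The scalar case of Lemma S1 and Eq. (3) give the following properties of the gates w.h.p.

- Each qubit meets at most $C\gamma/L$ gates of each block.
- Each pair of qubits lies in at most $C\gamma/L^2$ gates of each block.
- Each support occurs at most $C(D/|\mathcal Q|+\ell)\le C\ell\gamma/M$ times in the circuit.

**Lemma S8.** *Fix gates with these properties.*

*(a) Let $\psi$ obey part 1 of Condition 1. Then $\|\Lambda\|\le C$ always. For each fixed $v$, the bound $\|v\|_\psi^2\le\varepsilon^2\|v\|^2/n$ holds in expectation and w.h.p.*

*(b) W.h.p., $\sum_a\|v\|_a^2\le C\|v\|^2$ for all $v$ simultaneously.*

*In addition, w.h.p. over the gates and data:*

*(c) $\|\Lambda_a\Lambda_a^T\xi-\xi\|\le C\varepsilon\|\xi\|$ for every $a$ and every $\xi$ transverse for $\psi_a$.*

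*Proof.* (a) Let $v_I$ be the restriction of $v$ to $I$. Each gate contains fewer than $2^S$ words. Cauchy–Schwarz in (B1) and the first two gate properties give

$$\sum_wc_{I,w}(v)^2\le\frac CL\|v_I\|^2,\qquad\sum_{|w|\ge2}c_{B,w}(v)^2\le\frac C{L^2}\|v_B\|^2.$$

Hence $\|\Lambda\|\le C$ and $q(v)\le(C\ell/L)\|v\|^2$.

Multiply the Bloch vectors by independent uniform signs, which preserves their law, and condition on the original vectors. In $c_{I,w}(v)$, gates with different supports carry different monomials in the signs. The third gate property gives $\mathbb E\sum_wc_{I,w}(v)^2\le(C\ell/M)\|v_I\|^2$. Therefore

$$\mathbb E\big[\|\Lambda v\|^2+q(v)\big]\le\frac{C\ell L}M\|v\|^2,\qquad\mathbb E\|v\|_\psi^2\le\frac C{nL}\|v\|^2.$$

Lemma S2 completes the proof, since $C\ell^S/L\le\varepsilon^2$.

(b) Apply Lemma S1 to the matrices of the independent forms $q_a$, with $\alpha=C\ell/L$ and $\beta=C\ell/L^2$. This gives $\sum_aq_a(v)\le(C\ell^2/L)\|v\|^2\le C\omega^2\|v\|^2$.

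For the fields, fix a row index $(B,k,\alpha)$. By (a), the corresponding rows of $\Lambda_1,\dots,\Lambda_n$ satisfy Lemma S3, so their Gram matrix has norm at most $C$. These rows are supported on the gates of $B$ with letter $\alpha$ on qubit $k$. Each gate belongs to $S$ such sets. Summing over row indices gives $\sum_a\|\Lambda_av\|^2\le C\|v\|^2$.

(c) Condition on $\psi_a$ instead of the gates. The columns of $\Lambda_a$ are independent, with squared norms at most $SL/\gamma$. Since $\sum_\alpha(b_k^\alpha)^2=1$ over the alphabet, $\mathbb E\Lambda_a\Lambda_a^T$ is the direct sum over $B$ of $(L|B|/D)\Sigma$, where

$$\Sigma_{kk}=\frac{p_k}pI_\nu,\qquad\Sigma_{kj}=\frac{p_{jk}}pb_kb_j^T\quad(j\ne k).$$

The identity $\sum_{j\ne k}p_{jk}=(S-1)p_k$ gives $\|\Sigma\|\le S$. Also $\Sigma$ fixes transverse fields, because measured qubits have $p_k=p$. Finally, $L|B|/D=1+O(L/D)$, and Lemma S1 bounds the deviation of $\Lambda_a\Lambda_a^T$ from its mean by $C\sqrt{L\ell/\gamma}\le C\varepsilon$. ∎

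## Appendix D: Linear convergence of training

All derivatives are now taken in $x$. Put $r_a=z_a-y_a$, $\Gamma_a=r_a\nabla z_a$ and $\mathcal J=(\nabla z_1,\dots,\nabla z_n)$. Then

$$x(t+1)=x(t)-h\sum_a\Gamma_a(x(t)),\qquad\frac{\nu^S}pK=\mathcal J^T\mathcal J.$$

Let $x^{-a}(t)$ follow the same recursion from zero with the term $\Gamma_a$ deleted. Let $t_*=\lceil4\ell/(\mu h)\rceil$.

### 1. Reference paths

Define

$$x^a(s)=\Lambda_a^T\xi_a(u_a(s)),\qquad g_a(s)=\Lambda_a^T\xi_a'(u_a(s)),\qquad\bar r_a(s)=f_a(u_a(s))-y_a.$$

The solution $u_a$ stays between $0$ and $u_a^*$, where $\mu\le f_a'\le1$ by Lemma S7. Thus

$$|\bar r_a(s)|\le|u_a(s)-u_a^*|\le Re^{-\mu s}.\tag{D1}$$

The vectors $x^a$ and $g_a$ have norm at most $C$. The velocity $\dot x^a=-\bar r_ag_a$ is $C$-Lipschitz in $s$. Lemma S8(c) gives

$$\Lambda_ax^a=\xi_a(u_a)+O(\varepsilon),\qquad\|g_a\|^2=f_a'(u_a)+O(\varepsilon).$$

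Given the gates, $x^{-a}$ is independent of $\psi_a$, and $x^a$ is independent of $\psi_{a'}$ for $a'\ne a$. The vectors $g_a(s)$ are independent and obey $|g_a\cdot v|\le\|v\|_a$. Lemmas S8(a) and S3 therefore give, w.h.p., for all $t\le t_*$ and all $a$,

$$\|x^{-a}(t)\|_a\le\frac{\varepsilon}{\sqrt n}\|x^{-a}(t)\|,\qquad\sum_{a'\ne a}\|x^a(ht)\|_{a'}^2\le C\varepsilon^2,\tag{D2}$$

$$\big\|\big(g_a(ht)\cdot g_{a'}(ht)\big)_{a,a'}-\mathrm{diag}\,f_a'(u_a(ht))\big\|\le C\varepsilon\sqrt\ell.\tag{D3}$$

We work on these events and those of Lemma S8(b, c). The remaining proof of Theorem 1 is deterministic.

By Lemma S8(b), $\|x^a(s)\|_a\le C$, which fixes the constant $R_1$ in Lemma S6. If $\|x-x^a(s)\|_a\le\varrho\le1$, Lemmas S6 and S7 give

$$|\nabla z_a(x)\cdot v|\le C\|v\|_a,\qquad|\nabla^2z_a(x)[v,v']|\le C\|v\|_a\|v'\|_a,\tag{D4}$$

$$|r_a(x)-\bar r_a(s)|\le C(\varrho+\varepsilon),\qquad|(\nabla z_a(x)-g_a(s))\cdot v|\le C(\varrho+\varepsilon)\|v\|_a.\tag{D5}$$

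Put $\mathrm{dist}_s(x)=\max_a\|x-x^a(s)\|_a$, a convex function of $x$. Square the second bound in (D5), sum over $a$, and apply Lemma S8(b). This shows that $\mathcal J(x)$ is within $C(\varrho+\varepsilon)$ of $(g_1,\dots,g_n)$ in operator norm when $\mathrm{dist}_s(x)\le\varrho$.

Consequently, if $t\le t_*$ and both $x$ and $x'$ have $\mathrm{dist}_{ht}\le C\ell\varepsilon$, then (D3) yields

$$\mathcal J(x')^T\mathcal J(x)=\mathrm{diag}\,f_a'(u_a(ht))+O(\ell\varepsilon).\tag{D6}$$

### 2. The leave-one-out estimate

**Lemma S9.** *For all $t\le t_*$, we have $\|x(t)\|\le C\sqrt n$ and $\mathrm{dist}_{ht}(x(t))\le C\ell\varepsilon$.*

*Proof.* Let $\Delta_a(t)=x(t)-x^{-a}(t)-x^a(ht)$. All these vectors vanish at $t=0$. Suppose that, for all $t\le t_0<t_*$,

$$\max_a\|\Delta_a(t)\|\le1/\ell,\qquad\mathrm{dist}_{ht}(x(t))\le1/\ell.\tag{D7}$$

We show that both quantities are at most $C\ell\varepsilon$ at time $t_0+1$, with $C$ independent of $t_0$. Since $\varepsilon\le c\ell^{-2}$, this closes the induction.

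Fix $t\le t_0$ and suppress it from the notation. On the segment from $x-\Delta_a$ to $x$ we have $\mathrm{dist}_{ht}\le C/\ell$. By (D1) and (D5), every residual there has modulus at most

$$\beta_t=Re^{-\mu ht}+C/\ell,\qquad\text{where}\quad\sum_{t\le t_*}h\beta_t\le C.$$

Equation (D4) and Lemma S8(b) give $\|\mathcal J\|\le C$, so the step at time $t$ has length at most $Ch\sqrt n\,\beta_t$. Hence $\|x(t)\|\le C\sqrt n$ for $t\le t_0+1$. By (D7) and (D2), it follows that $\|x^{-a}(t)\|_a\le C\varepsilon$ for $t\le t_0$.

Subtracting the recursions gives

$$\Delta_a(t+1)=\Delta_a-h\sum_{a'}\big[\Gamma_{a'}(x)-\Gamma_{a'}(x-\Delta_a)\big]-h(E_1+E_2),$$

where

$$E_1=\sum_{a'\ne a}\big[\Gamma_{a'}(x^{-a}+x^a)-\Gamma_{a'}(x^{-a})\big],\qquad E_2=\Gamma_a(x^{-a}+x^a)+\frac{x^a(ht+h)-x^a(ht)}h.$$

*The effect on the other samples.* For $a'\ne a$, the segment from $x^{-a}$ to $x^{-a}+x^a$ stays within $C/\ell$ of $x^{a'}$ in $\|\cdot\|_{a'}$, by (D2) and (D7). For a unit vector $v$, Eq. (D4), Lemma S8(b) and (D2) give

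$$|v\cdot E_1|\le C\sum_{a'\ne a}\|v\|_{a'}\|x^a\|_{a'}\le C\varepsilon.$$

*The effect on sample $a$.* Since $\|x^{-a}\|_a\le C\varepsilon$, Eq. (D5) gives $\Gamma_a(x^{-a}+x^a)=\bar r_ag_a+O(\varepsilon)$. The difference quotient in $E_2$ equals $-\bar r_ag_a+O(h)$. Hence $\|E_2\|\le C\varepsilon$.

*Propagation of the error.* The remaining sum equals $(W_1+W_2)\Delta_a$. Here $W_1$ and $W_2$ are the averages of $\mathcal J\mathcal J^T$ and $\sum_{a'}r_{a'}\nabla^2z_{a'}$ over the segment from $x-\Delta_a$ to $x$. By (D4) and Lemma S8(b), $0\preceq W_1\preceq C$ and $\|W_2\|\le C\beta_t$. In particular $\|1-hW_1\|\le1$, so

$$\|\Delta_a(t+1)\|\le(1+Ch\beta_t)\|\Delta_a(t)\|+Ch\varepsilon.$$

Because $\sum_th\beta_t\le C$ and $ht_*\le C\ell$, iteration gives $\|\Delta_a(t_0+1)\|\le C\ell\varepsilon$. Thus $\|x^{-a}(t_0+1)\|\le C\sqrt n$. At time $t_0+1$, Eq. (D2) now gives

$$\|x-x^a\|_a\le\|x^{-a}\|_a+C\|\Delta_a\|\le C\ell\varepsilon.\qquad∎$$

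### 3. Proof of Theorem 1

Let $r=(r_a)_a$, and let $x_\tau$ run along the segment from $x(t)$ to $x(t+1)$. Then

$$r(t+1)=\Big(1-h\int_0^1\mathcal J(x_\tau)^T\mathcal J(x(t))\,d\tau\Big)r(t).$$

For $t<t_*$, Lemma S9 gives $\mathrm{dist}_{ht}(x_\tau)\le C\ell\varepsilon$, since each reference path moves by $O(h)$ in one step. Equation (D6) and $\mu\le f_a'\le1$ imply

$$\|r(t+1)\|\le(1-\mu h+Ch\ell\varepsilon)\|r(t)\|\le(1-\mu h/2)\|r(t)\|.\tag{D8}$$

In particular, $\|r(t_*)\|\le R\sqrt n\,e^{-2\ell}\le R\varepsilon$.

We extend (D8) to later times by induction. Suppose that it holds before time $t\ge t_*$, and that $x(t_*),\dots,x(t)$ lie within $\ell\varepsilon$ of $x(t_*)$. Then

$$\|x(t+1)-x(t_*)\|\le Ch\sum_{t'=t_*}^t\|r(t')\|\le C\varepsilon\le\ell\varepsilon.$$

The next segment therefore has $\mathrm{dist}_{ht_*}\le C\ell\varepsilon$, and (D6) at $t_*$ proves (D8) at time $t$. This establishes Eq. (4). It also shows that $x(t)$ converges and that $\|x(t)\|\le C\sqrt n$ for all $t\le\infty$.

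For $t\ge t_*$, Eq. (D1) gives $|u_a(ht)-u_a(ht_*)|\le C\varepsilon$. The functions $\xi_a$, $f_a$ and $f_a'$ are Lipschitz. Hence (D6) gives Eq. (6) at all times, and

$$\|\Lambda_ax(t)-\xi_a(u_a(ht))\|\le C\ell\varepsilon\qquad\text{for all }t.$$

Lemmas S6 and S7 now give Eq. (5). ∎

### 4. Proof of Theorem 2

Condition on gates and training data for which the preceding proof applies. The vector $x(t)$ is then fixed, with norm at most $C\sqrt n$. For the test state $\psi$, Lemma S8(a) gives $\|x(t)\|_\psi\le C\varepsilon$ with probability at least $1-\delta$. By Lemmas S6 and S7, its prediction is within $C\varepsilon$ of $F(0)=\mathrm{Tr}[O\rho]$. ∎

## Appendix E: Proofs of the propositions

### 1. Proof of Proposition 1

The numbers $j_d=J_{da}(0)=\frac i2\mathrm{Tr}([H_d,O]\rho_a)$ are independent and identically distributed in $d$, with $|j_d|\le\|O\|$. Choose $a$ with $k=\mathbb Ej_d^2>0$. Put

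$$G=\mathbb E[j_dH_d],\qquad g(s)=\mathrm{Tr}[Oe^{-isG/2}\rho_ae^{isG/2}].$$

The function $g$ is bounded and real analytic, with $g'(0)=k>0$. It cannot be affine on an interval. Fix $0<s\le R_0/\|O\|$ with $g(s)\ne g(0)+ks$, and set $\theta_d=sj_d/D$. Then $\|\theta\|\le R_0/\sqrt D$.

Almost surely $V(\theta)\to e^{-isG/2}$. To see this, cut the circuit into $r$ consecutive groups of nearly equal size. By the strong law of large numbers, the product over each group is $1-isG/(2r)+O(r^{-2})+o(1)$. Let $D\to\infty$ and then $r\to\infty$.

Integrating Eq. (1) along the segment from $0$ to $\theta$ gives

$$\Big|z_a(\theta)-z_a(0)-\sum_dj_d\theta_d\Big|\le\tfrac12\sqrt{C_0D}\,\|\theta\|^2\le\tfrac12R_0^2\sqrt{C_0/D}.$$

The left side converges almost surely to $|g(s)-g(0)-ks|>0$. ∎

### 2. Proof of Proposition 2

Each $z_a$ is $2\pi$-periodic in every angle and satisfies $|\partial z_a/\partial\theta_d|\le1$. Round each angle to a grid of spacing at most $1/(4D)$. This changes every prediction by at most $1/8$, so it preserves the signs of any fit with error at most $1/4$. The grid has at most $(27D)^D$ points, and each point determines at most one sign pattern. Hence $(27D)^D\ge2^{n-1}$. ∎
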